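\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Asymptotically Optimal Triple-Error Detection by Binary Codes with Distance 4\\ and Density at Least 2/5}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary codes, linear or not, of length $n$, size $M$ and distance at least 4, when $n\to\infty$ and the density $nM/2^n$ tends to a fixed $\alpha\in(0,1/2)$. We prove that the least probability of miscorrecting a triple error has a limit $\mu^*(\alpha)$, and that $\mu^*(\alpha)\ge2-1/(2\alpha)$ with equality if and only if $\alpha\ge2/5$. For every $\alpha\in(5/16,1/2)$, long nonlinear codes are better by a constant factor than all linear codes of the same length and size. For $1/4\le\alpha<5/18$, they are better than all shortened Panchenko codes. The main tool is a generalization of the doubling construction. At the price of a large increase in length, it turns any multifold code with no distances 1 and 3 into an ordinary code of almost the same density.
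\end{abstract}

\section{Introduction}
A code with distance 4 corrects single errors and detects double errors. Among codes of the same length and size, a memory designer prefers the one with the smallest $A_4$, the average number of codewords at distance 4 from a codeword. This number gives the leading term of the probability of undetected error. It also gives the probability
\[
\mu(C)=4A_4\Big/\binom n3
\]
that the single-error decoder of the code $C$ miscorrects a random triple error instead of detecting it.

The minimization of $A_4$ has been studied for linear codes by Panchenko \cite{Pan}, Davydov and Tombak \cite{DT91}, and Xu and Cheng \cite{XC}. Afanassiev and Davydov \cite{AD} found how the whole weight spectrum changes under the doubling construction, and proposed Panchenko codes in place of Hamming codes for memory. This choice is available only if the \emph{density} $\alpha=n|C|/2^n$ is at most $5/16$. Above $5/16$ every linear code is a shortened extended Hamming code, and the best value of $\mu$ is $2\alpha+o(1)$.

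Here the problem is considered for all codes. For fixed $\alpha\in[2/5,1/2)$ and $n\to\infty$ we solve it:
\[
\min_C\mu(C)\to2-\frac1{2\alpha}.
\]
Thus the best codes detect a fraction $(1-2\alpha)/(2\alpha)$ of the triple errors, while the best linear codes detect a fraction $1-2\alpha$. The formula fails for every $\alpha<2/5$. Nonlinear codes remain strictly better than linear ones on the whole interval $(5/16,1/2)$.

The gain comes from binary codes that behave as if their syndromes lay in $\mathbb{Z}_5$. We obtain them from a general rounding theorem (Theorem~\ref{th_round}), which allows any finite abelian group to play this role. The results are asymptotic, and the lengths required by the proof are far beyond practical ones.

\section{Multifold codes and the lifting construction}
Let $Q_m=\F_2^m$, with unit vectors $e_1,\dots,e_m$. Points at distance 1 are \emph{neighbors}. For a function $\varphi$ on $Q_m$, let $\E\varphi$ be its mean, and put $T\varphi(x)=\frac1m\sum_i\varphi(x+e_i)$. A \emph{code} always has distance at least 4. Its distance spectrum is $\{A_w\}$, where $A_w$ is the average number of codewords at distance $w$ from a codeword.

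We recall the linear case. An $[n,n-r]$ code has density $n/2^r$. The \emph{doubling} of a code $C$ is
\begin{equation}\label{eq_double}
\{(x,x'):\ x+x'\in C,\ x'\text{ has even weight}\}.
\end{equation}
The Panchenko code $\Pi_r$, of length $5\cdot2^{r-4}$, is obtained by repeated doubling of the $[5,1]$ repetition code. For $17\cdot2^{r-6}\le n\le5\cdot2^{r-4}$, a shortening of $\Pi_r$ minimizes $A_4$ among linear $[n,n-r]$ codes \cite{XC}.

\begin{theorem}\label{th_DT}
\emph{\cite{DT89}} Let $r\ge5$ and $n>5\cdot2^{r-4}$. Every linear $[n,n-r]$ code is an extended Hamming code or a shortening of one. In particular, all its weights are even.
\end{theorem}

Nonlinear codes of density $1/2-o(1)$ exist for all large $n$, by a theorem of Kabatianskii and Panchenko \cite{KP}. Codes extended by an overall parity check have only even distances, however, and we shall see that this forces $\mu\ge2\alpha-o(1)$. Our starting objects are multifold packings (cf.\ \cite{KrP}) that may contain words of both parities.

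\begin{definition}
Let $P$ be a multiset in $Q_m$. Its elements are called \emph{tokens}, and $f(y)$ denotes the number of tokens at $y$. The \emph{load} of a point $z$ is $\sum_if(z+e_i)$. We call $P$ a \emph{$K$-fold code} if every load is at most $K$ and no two tokens are at distance 1 or 3. Its \emph{shadow} $N=N(P)$ is the set of points with positive load. Put
\[
\alpha(P)=\frac{m|P|}{K2^m},\qquad\gamma(P)=\E(T\one_N)^2.
\]
\end{definition}

The 1-fold codes are exactly the codes. A shadow contains no two neighbors, and $\E\one_N\ge\alpha(P)$.

For a code $C$ of length $n$ we have $\one_N=nT\one_C$. Hence $\E(\one_NT^{w-2}\one_N)$ equals $\alpha(C)n^{1-w}$ times the average number of $w$-step walks from a codeword into $C$. There are at most $n^{w-1}$ such walks, since the last step is determined by the others. For fixed $w\ge4$, deleting two equal steps shows that $O(n^{w-2})$ of them repeat a coordinate. Therefore
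\begin{equation}\label{eq_walk}
\E(\one_NT^{w-2}\one_N)=\alpha(C)\Big(\frac{w!A_w}{n^{w-1}}+O\Big(\frac1n\Big)\Big).
\end{equation}
For $w=4$ the count is exact:
\begin{equation}\label{eq_gamma}
\frac{\gamma(C)}{\alpha(C)}=\frac{24A_4+3n^2-2n}{n^3}=\mu(C)+O\Big(\frac1n\Big).
\end{equation}

Divide the coordinates of $Q_{mq}$ into $m$ blocks of size $q$, and let $\pi:Q_{mq}\to Q_m$ record the parities of the blocks. A multiset $P'$ in $Q_{mq}$ \emph{lies over} a $K$-fold code $P$ if $\pi$ maps its support into that of $P$. Then $P'$ has no distances 1 and 3, because $\pi$ maps these distances to 1 or 3. Also, $T(\varphi\circ\pi)=(T\varphi)\circ\pi$, and so
\begin{equation}\label{eq_over}
N(P')\subseteq\pi^{-1}(N(P)),\qquad\gamma(P')\le\gamma(P).
\end{equation}
For example, the multiplicities $f\circ\pi$ define a $qK$-fold code $P^{(q)}$ with the same $\alpha$ and $\gamma$ as $P$.

Now index each block by a binary vector space $V$ of size $q$. For $x\in Q_{mq}$ define $u(x)\in V^m$ by $u(x)_i=\sum_{v\in V}x_{i,v}v$. The map $x\mapsto(\pi(x),u(x))$ is linear and onto $Q_m\times V^m$.

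\begin{definition}
For each $y\in Q_m$ choose a multiset $U_y$ in $V^m$ of size $f(y)q^{m-1}$. The corresponding \emph{lift} of $P$ places at $x\in Q_{mq}$ as many tokens as there are copies of $u(x)$ in $U_{\pi(x)}$.
\end{definition}

A lift lies over $P$ and has the same value of $\alpha$. Let $\ell_i(u)$ be the \emph{line} of all vectors in $V^m$ that agree with $u$ outside position $i$. Flipping the coordinate $(i,v)$ adds $e_i$ to $\pi(x)$ and $v$ to $u(x)_i$. So a point with image $(z,u)$ has load
\begin{equation}\label{eq_load}
\sum_{i=1}^m|U_{z+e_i}\cap\ell_i(u)|,
\end{equation}
counted with multiplicities.

A \emph{transversal} is a subset of $V^m$ that meets every line exactly once. If each $U_y$ consists of $f(y)$ copies of a transversal, then \eqref{eq_load} equals the load of $z$. For $K=1$ this is a case of the product construction of Phelps \cite{Ph}. The choice $V=\F_2$ with the transversal $\sum_iu_i=0$ is the doubling \eqref{eq_double}. We shall also use multisets $U_y$ that meet different lines in different numbers of points.

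\section{Rounding of multifold codes}
\begin{theorem}\label{th_round}
Let $P$ be a $K$-fold code in $Q_m$ and let $\varepsilon>0$. For every sufficiently large $j$ there is a code $C$ of length $2^jm$ that lies over $P$ and satisfies
\[
\alpha(C)\ge\alpha(P)-\varepsilon,\qquad\gamma(C)\le\gamma(P).
\]
\end{theorem}

Call a point \emph{full} if it carries $K$ tokens, and \emph{partial} if it carries between 1 and $K-1$. There is no token at distance 2 from a full point, so the full points form a code. We shall move almost all tokens into full points by repeated lifting. One lift selects partial points that do not compete with each other. Further lifts let these points play fair games against nearby tokens. A fixed proportion of them become full, and no density is lost.

After two doublings we may assume $m\ge3$. For $R\subseteq Q_m$ put $\nu(R)=m|R|/2^m$. If for each $y\in R$ we choose $\theta q^{m-1}$ vectors $u$, then the points of $Q_{mq}$ with these images $(y,u)$ form a set $R'$ with $\nu(R')=\theta\nu(R)$. Call $R$ \emph{separated} if no two of its points have a common neighbor.

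The games use a finite set $\mathcal S$ of \emph{coins}. Each coin $s$ has a \emph{blind set} $B_s\subset\{1,\dots,m\}$ of size 1 or 2. We take $V=\F_2^{\mathcal S}$, write $u\in V^m$ as $(u_{k,s})$, and define the value of $s$ by
\[
X_s(u)=\sum_{k\notin B_s}u_{k,s}.
\]
For uniform $u$ these are independent uniform bits. If $i\in B_s$, then $X_s$ is constant on each line $\ell_i(u)$. The \emph{neutral equation} of $s$ is $\sum_{k=1}^mu_{k,s}=0$.

A set $\mathcal M$ of coins is \emph{complete} if its blind sets partition $\{1,\dots,m\}$. Given bits $b_s$ for $s\in\mathcal M$, to \emph{tie} $\mathcal M$ means to impose the conditions
\begin{equation}\label{eq_tie}
\begin{gathered}
X_s(u)+b_s\ \text{ has one value $\xi$ for all }s\in\mathcal M,\\
\sum_{s\in\mathcal M}\ \sum_{k\in B_s}u_{k,s}=0.
\end{gathered}
\end{equation}
We say that $u$ \emph{wins} $\mathcal M$ if $\xi=0$.

\begin{lemma}\label{lem_tie}
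Tie $d\ge0$ disjoint complete sets and impose the neutral equations of all other coins. The solutions form a transversal, and a fraction $2^{-d}$ of them win all $d$ sets. The solution on $\ell_i(u)$ wins a tied set $\mathcal M$ if and only if $X_s(u)=b_s$, where $s$ is the coin of $\mathcal M$ with $i\in B_s$.
\end{lemma}
\begin{proof}
Fix all $u_k$ with $k\ne i$. The value $X_s$ is then fixed, and it determines $\xi$. For every other $s'\in\mathcal M$, the equation $X_{s'}+b_{s'}=\xi$ determines $u_{i,s'}$. The last equation of \eqref{eq_tie} determines $u_{i,s}$. Each neutral equation determines one remaining entry of $u_i$. Thus the line contains exactly one solution. Its $d$ outcomes are given by $d$ different coins, so on a uniformly random line in direction $i$ they are independent and uniform.
\end{proof}

\begin{lemma}[selection]\label{lem_select}
Let $Y$ and $W$ be the sets of partial and full points of a $K$-fold code. It has a $K$-fold lift with the same value of $\nu(W)$ and with a separated set $R$ of partial points such that $\nu(R)=2^{-2K}\nu(Y)$.
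\end{lemma}
\begin{proof}
For each unordered pair $y,\ y'=y+e_i+e_j$ of distinct points of $Y$, create a coin $s$ with $B_s=\{i,j\}$. It belongs to both points. One of them uses $b_s=0$ and the other uses $b_s=1$.

The blind sets of the coins of $y$ form a graph on $\{1,\dots,m\}$. Vertex $i$ has degree at most $K-1$, since the load of $y+e_i$ is at most $K$. Color the edges greedily to split the graph into $2K$ matchings, some possibly empty. Extend each matching to a complete set by adding new coins with one-element blind sets and $b_s=0$. Tie these $2K$ sets, and let $U_y$ be $f(y)$ copies of the transversal of Lemma~\ref{lem_tie}. For $y\notin Y$, use $f(y)$ copies of the transversal given by the neutral equations. Loads and multiplicities are preserved.

Let $R$ consist of the lifted points over $Y$ that win all their $2K$ sets. Then $\nu(R)=2^{-2K}\nu(Y)$. A point with image $(z,u)$ has at most one neighbor in $R$ over each $z+e_i$. Suppose that it has such neighbors over both $z+e_i$ and $z+e_j$, where $i\ne j$. The coin $s$ of this pair has $B_s=\{i,j\}$. By Lemma~\ref{lem_tie}, $X_s(u)$ equals both 0 and 1, a contradiction.
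\end{proof}

\begin{lemma}[growth]\label{lem_grow}
Let $R$ be a separated set of partial points of a $K$-fold code. Two lifts give a $K$-fold code, with multiplicities $f'$, in which the tokens over full points again form full points. Moreover, there is a separated set $R'$ over $R$ on which $f'=f\circ\pi+1$, and for every $t$,
\[
\nu\{x\in R':f'(x)=t+1\}=\tfrac12\,\nu\{y\in R:f(y)=t\}.
\]
\end{lemma}
\begin{proof}
For $y\in R$ define a multigraph $\Lambda_y$ on $\{1,\dots,m\}$ with one edge $\{i,j\}$ for each token at $y+e_i+e_j$, $i\ne j$. None of these tokens is at a point of $R$. The load of $y+e_i$ equals $f(y)$ plus the degree of $i$.

\textbf{(i)} \emph{The first lift makes every $\Lambda_y$ bipartite.} Take $V=\F_2$. Use the transversal $\sum_iu_i=1$ over $R$ and the transversal $\sum_iu_i=0$ elsewhere. The lifted points over $R$ form a separated set, with the same multiplicities and the same $\nu$.

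Let $x$ be one of them, and flip two distinct coordinates $(i,v)$ and $(j,v')$. If $i=j$, the new point lies over $R$ and has $\sum_ku_k=0$, so it carries no token. If $i\ne j$, it does not lie over $R$, so it can carry a token only if $v\ne v'$. Thus the multigraph of $x$ is bipartite. We keep the notation $m,f,R,\Lambda_y$ for the lifted objects.

\textbf{(ii)} \emph{The coins of the second lift.} Let $y\in R$. The degrees in $\Lambda_y$ are at most $K-f(y)$, which is positive. By K\"onig's edge-coloring theorem, $\Lambda_y$ is a union of $K-f(y)$ matchings. Any one of them covers all vertices of degree $K-f(y)$; choose one.

For each of its edges $\{i,j\}$, create a coin with this blind set, shared by $y$ and the token that defines the edge. For each uncovered vertex $i$, create a coin with blind set $\{i\}$ that belongs to $y$ alone. In this case the load of $y+e_i$ is at most $K-1$. The coins of $y$ form a complete set $\mathcal M_y$.

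If a token at $y'$ shares a coin $s$ with $y\in R$, and $i\in B_s$, then $y$ is a neighbor of $y'+e_i$. Since $R$ is separated, and a token defines at most one edge of each $\Lambda_y$, the coins of one token have disjoint blind sets.

\textbf{(iii)} \emph{The second lift.} For $y\in R$, tie $\mathcal M_y$ with all $b_s=0$ and take the transversal of Lemma~\ref{lem_tie}. Let $U_y$ contain its winning vectors $f(y)+1$ times and its other vectors $f(y)-1$ times. Regard coin values as the integers 0 and 1. For $s\in\mathcal M_y$ and $i\in B_s$ we get
\begin{equation}\label{eq_gain}
|U_y\cap\ell_i(u)|=f(y)+1-2X_s(u).
\end{equation}

For a token $a$ outside $R$, define $U_a\subseteq V^m$ by the equations $X_s=1$ for the coins of $a$ and the neutral equations for all other coins. On a line $\ell_i(u)$, each equation determines one entry of $u_i$, except for a coin $s$ of $a$ with $i\in B_s$. There is at most one such coin, and it leaves $u_{i,s}$ free. Hence
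\begin{equation}\label{eq_pay}
|U_a\cap\ell_i(u)|=\begin{cases}2X_s(u)&\text{if such a coin $s$ exists},\\1&\text{otherwise}.\end{cases}
\end{equation}
For $y\notin R$, let $U_y$ be the multiset union of $U_a$ over the tokens at $y$. Averaging \eqref{eq_gain} and \eqref{eq_pay} over $u$ shows that every $U_y$ has size $f(y)q^{m-1}$.

\textbf{(iv)} \emph{The loads.} Consider \eqref{eq_load} at $(z,u)$. If $z$ has no neighbor in $R$, then by (ii) each token adjacent to $z$ contributes 1, and the load is unchanged.

Otherwise $z=y+e_i$ for a unique $y\in R$. Let $s\in\mathcal M_y$ have $i\in B_s$. The first case of \eqref{eq_pay} applies to a token at $z+e_j$, $j\ne i$, only if it shares with $y$ a coin with blind set $\{i,j\}$. That coin must be $s$.

$\bullet$ If $B_s=\{i\}$, there is no such token. By \eqref{eq_gain} the load grows by at most 1, and it was at most $K-1$.

$\bullet$ If $|B_s|=2$, there is exactly one such token. Together with $y$ it contributes $f(y)+1$, as it did before the lift.

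So the lift is a $K$-fold code. The tokens at a full point have no coins, so they have the same set $U_a$ and again form full points. Finally, let $R'$ consist of the winning points over $R$. It is separated because $R$ is separated and transversals were used over $R$. Lemma~\ref{lem_tie} gives the factor $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_round}]
With $Y$ and $W$ as in Lemma~\ref{lem_select},
\[
0\le\alpha(P)-\nu(W)\le\nu(Y).
\]
Apply Lemma~\ref{lem_select} once and then Lemma~\ref{lem_grow} $K-1$ times. After each application, remove from the selected set the points that have become full. At each step the selected points halve in measure $\nu$ and gain one token. Therefore $\nu(W)$ increases by at least $2^{-(K-1)}2^{-2K}\nu(Y)$, while $\alpha$ is unchanged.

This procedure multiplies $\alpha(P)-\nu(W)$ by at most $1-2^{-3K}$. The factor does not depend on the length, and $K$ stays fixed. After finitely many repetitions the full points form a code of density at least $\alpha(P)-\varepsilon$. It lies over $P$, and its length is $2^jm$ for some $j$. Doubling gives all larger $j$, and \eqref{eq_over} bounds $\gamma$.
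\end{proof}

\section{Distance spectrum of the rounded codes}
The columns of a parity check matrix form a sum-free set in $\F_2^r$. Asymptotically, any finite abelian group can be used instead. The labelling in the next proof is the one used for asymmetric channels \cite{CR}; by itself it gives only a multifold code.

\begin{theorem}\label{th_group}
Let $D=-D$ generate a nontrivial finite abelian group $G$. Let $Z_w$ be the number of $w$-tuples in $D^w$ with sum zero, and assume $Z_3=0$. There is a sequence of codes with $n\to\infty$ and density tending to $|D|/|G|$ such that, for every fixed $w\ge4$,
\[
\frac{w!A_w}{n^{w-1}}\to\frac{Z_w}{|D|^{w-1}}.
\]
\end{theorem}
\begin{proof}
Let $m=k|D|$ with $k\to\infty$, and label $k$ coordinates by each $d\in D$. Let $\sigma(x)\in G$ be the sum of the labels of the ones of $x$. For a nontrivial character $\chi$ of $G$,
\[
\E\,\chi(\sigma(x))=\prod_{d\in D}\Big(\frac{1+\chi(d)}2\Big)^k\to0,
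\]
so $\sigma(x)$ is asymptotically uniform.

Call $x$ \emph{typical} if, for each label, the number of ones with that label is within $k^{2/3}$ of $k/2$. A fraction $1-o(1)$ of the points are typical. Flipping a coordinate adds $d$ to $\sigma$ exactly when it is a zero labelled $d$ or a one labelled $-d$. For a point within distance $t$ of a typical point, the number of such coordinates differs from $k$ by at most $2k^{2/3}+t$.

Let $P$ be the set of typical points with $\sigma=0$. It has no distances 1 and 3, since $0\notin D$ and $Z_3=0$. Its loads are at most $K=\lceil k+2k^{2/3}\rceil+1$. Hence $\alpha(P)\to|D|/|G|$. Also, $N(P)\subseteq L:=\sigma^{-1}(D)$.

Round $P$ by Theorem~\ref{th_round} with $\varepsilon=1/k$. The shadow $N$ of the resulting code is contained in $\pi^{-1}(L)$, and both sets have density $|D|/|G|+o(1)$. So the left side of \eqref{eq_walk} equals $\E(\one_LT^{w-2}\one_L)+o(1)$. Along a random walk of $w-2$ steps from a typical point, the increments of $\sigma$ are asymptotically independent and uniform on $D$. This mean therefore tends to $Z_w/(|G||D|^{w-2})$, and \eqref{eq_walk} completes the proof.
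\end{proof}

We use three examples, with the limiting values of $(\alpha,\gamma)$ given by \eqref{eq_gamma}.

$\bullet$ $G=\mathbb{Z}_5$, $D=\{\pm1\}$. Here $Z_4=6$ and $(\alpha,\gamma)=(\frac25,\frac3{10})$. Since $Z_5=2$, we have $A_5\sim n^4/960$. A linear code of this density has $A_5=0$ by Theorem~\ref{th_DT}.

$\bullet$ $G=\F_2^4$, $D=\{e_1,e_2,e_3,e_4,e_1+e_2+e_3+e_4\}$. Here $Z_4=65$ and $(\alpha,\gamma)=(\frac5{16},\frac{13}{80})$, as for $\Pi_r$.

$\bullet$ $G=\mathbb{Z}_{41}$, $D=\{\pm1,\pm4,\pm10,\pm16,\pm18\}$, the group of fourth powers used in \cite{GG}. The set $1+D$ contains 0 and meets the multiplicative cosets $D,2D,3D,6D$ in $0,3,2,4$ elements. Thus $Z_3=0$, $Z_4=100+10(9+4+16)=390$, and $(\alpha,\gamma)=(\frac{10}{41},\frac{39}{410})$.

To interpolate between examples, define for $0<\alpha\le1/2$
\[
\Gamma(\alpha)=\inf\{\gamma(P):\ \alpha(P)\ge\alpha\},
\]
where $P$ runs over the $K$-fold codes of all lengths, for all $K$. Extended Hamming codes give $\Gamma(1/2)\le1/2$.

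\begin{lemma}\label{lem_convex}
The function $\Gamma$ is convex, and hence continuous, on $(0,1/2)$. The convexity inequality also holds when one endpoint is $1/2$.
\end{lemma}
\begin{proof}
Take multifold codes $P_1,P_2$ and $0<\theta<1$. Replace them by $P_1^{(q_1)},P_2^{(q_2)}$ of a common length $m\to\infty$. Repeat their tokens so that both are $K$-fold for the same $K$. These operations preserve $\alpha$ and $\gamma$.

Choose an integer $t$ such that the ball $B$ of words of weight at most $t$ has density $\theta+o(1)$. Keep the tokens of weight at most $t-2$ from the first code and those of weight at least $t+2$ from the second. The two parts are at distance at least 4, so they form a $K$-fold code $P$.

Each weight layer has density $O(m^{-1/2})$. Flipping a coordinate in the support of a nontrivial character $\chi$ therefore shows that $\E(\chi\one_B)=O(m^{-1/2})$. Hence any fixed function of the block parities is asymptotically independent of $B$. Below weight $t$ the function $T\one_{N(P)}$ is bounded by that of the first code, and above weight $t$ by that of the second. It follows that
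\begin{align*}
\alpha(P)&=\theta\alpha(P_1)+(1-\theta)\alpha(P_2)+o(1),\\
\gamma(P)&\le\theta\gamma(P_1)+(1-\theta)\gamma(P_2)+o(1).
\end{align*}
Given $\alpha_1<\alpha_2$, apply this with $\alpha(P_i)\ge\alpha_i$. We obtain $\Gamma(\alpha)\le\theta\Gamma(\alpha_1)+(1-\theta)\Gamma(\alpha_2)$ whenever $\alpha<\theta\alpha_1+(1-\theta)\alpha_2$. A limit in $\theta$ gives the same inequality for $\alpha=\theta\alpha_1+(1-\theta)\alpha_2$.
\end{proof}

\section{On detection of triple errors}
\begin{theorem}\label{th_limit}
Fix $\alpha\in(0,1/2)$, and let $n\to\infty$ and $nM/2^n\to\alpha$. Then codes of length $n$ and size $M$ exist for all large $n$, and the minimum of $\mu(C)$ over them tends to
\[
\mu^*(\alpha)=\Gamma(\alpha)/\alpha.
\]
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq_gamma}, the inequality $\gamma(C)\ge\Gamma(\alpha(C))$, and the continuity of $\Gamma$.

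For the upper bound, take a multifold code $P$ in $Q_m$ with $\alpha(P)>\alpha$. Choose $\varepsilon>0$ and a large $k_0$ with $\alpha(P)-\varepsilon>(1+1/k_0)\alpha$. Apply Theorem~\ref{th_round} to each $P^{(k)}$ with $k_0\le k\le2k_0$. For every large $n$ we obtain a code $C'$ of some length $n'=2^jmk$ with
\[
n\le n'\le(1+1/k_0)n,
\]
with $\alpha(C')\ge\alpha(P)-\varepsilon$ and $\gamma(C')\le\gamma(P)$. We may assume that $C'$ is a doubling \eqref{eq_double}.

Fix $n'-n<n'/2$ coordinates in the second half, and partition $C'$ according to their values. The translations by $(v,v)$, with $v$ of even weight, preserve $C'$ and permute the $2^{n'-n}$ parts transitively. So each part gives a code of length $n$ and density $\alpha(C')n/n'$, whose $A_4$ is at most that of $C'$. For large $n$ it has at least $M$ words. Passing to a random subset of $M$ words does not increase $A_4$ on average. By \eqref{eq_gamma}, some code of length $n$ and size $M$ has
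\[
\mu\le(1+1/k_0)^3\,\gamma(P)/\alpha+o(1).
\]
Let $k_0\to\infty$, take the infimum over $P$, and use the continuity of $\Gamma$.
\end{proof}

\begin{theorem}\label{th_main}
For $0<\alpha<1/2$,
\begin{equation}\label{eq_lower}
\mu^*(\alpha)\ge\max\Big\{\frac\alpha{1-\alpha},\ 2-\frac1{2\alpha}\Big\}.
\end{equation}
The equality $\mu^*(\alpha)=2-1/(2\alpha)$ holds if and only if $\alpha\ge2/5$.
\end{theorem}
\begin{proof}
\textbf{(i)} \emph{The lower bounds.} Let $C$ be a code of density $\alpha$ with shadow $N$. The function $T\one_N$ has mean $\alpha$ and vanishes on $N$. By the Cauchy--Schwarz inequality, $\gamma(C)\ge\alpha^2/(1-\alpha)$.

Choose $x,k,l$ independently and uniformly, and consider the square $x$, $x+e_k$, $x+e_k+e_l$, $x+e_l$. Two consecutive vertices cannot both lie in $N$. Two opposite vertices both lie in $N$ with probability $\gamma(C)$. By inclusion and exclusion,
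\begin{equation}\label{eq_square}
\Pr(\text{the square misses }N)=1-4\alpha+2\gamma(C).
\end{equation}
Thus $\gamma(C)\ge2\alpha-1/2$. Now \eqref{eq_gamma} gives \eqref{eq_lower}.

\textbf{(ii)} \emph{Equality for $\alpha\ge2/5$.} The example over $\mathbb{Z}_5$ gives $\Gamma(2/5)\le3/10$, and $\Gamma(1/2)\le1/2$. By Lemma~\ref{lem_convex}, $\Gamma(\alpha)\le2\alpha-1/2$ between these points.

\textbf{(iii)} \emph{Equality implies $\alpha\ge2/5$.} Suppose that equality holds. Take codes with density tending to $\alpha$ and $\gamma\to2\alpha-1/2$. Then the probability \eqref{eq_square} tends to zero. Choose a codeword $c$ and all coordinates below independently and uniformly. Call a triple $ijk$ \emph{free} if $c+e_i+e_j+e_k\notin N$.

The point $x=c+e_i+e_j$ lies outside $N$. Its density with respect to the uniform distribution is $T\one_N/\alpha(C)$, which is bounded. If $ijk$ and $ijl$ are free but $ikl$ is not, then $x+e_k+e_l$ has a neighbor in $N$, and the square at $x$ with directions $k,l$ misses $N$. Therefore,
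\begin{equation}\label{eq_close}
\Pr(ijk,\ ijl\text{ are free and }ikl\text{ is not})\to0.
\end{equation}

Take two random pairs $ij$ and $i'j'$. Let $h$ and $h'$ be the fractions of $k$ for which $ijk$ and $i'j'k$, respectively, are free. Let $b$ be the fraction for which both are free. Call the pairs \emph{linked} if all four triples formed from $i,j,i',j'$ are free.

Suppose that $k$ and $l$ form free triples with both pairs. By \eqref{eq_close}, outside an event of probability $o(1)$, the triples $ikl$ and $i'kl$ are free, then $ii'k$ is free, and then $iji'$ is free. The other three triples are treated symmetrically. Hence $\E(b^2\one_{\text{not linked}})\to0$, and so $\E(b\one_{\text{not linked}})\to0$.

Fix $\tau>0$ and put
\[
\varphi(c,k)=\E_{i,j}\big(\one_{h\ge\tau}\one_{ijk\text{ free}}\,h^{-2}\big).
\]
Then $J:=\E\varphi=\E(\one_{h\ge\tau}h^{-1})$ and
\[
\E\varphi^2=\E\big(\one_{h,h'\ge\tau}\,b\,h^{-2}h'^{-2}\big).
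\]
Pairs that are not linked contribute $o(1)$. Since $b\le\sqrt{hh'}$, we have $bh^{-2}h'^{-2}\le(h^{-3}+h'^{-3})/2$. Given $c,i,j$, the pairs are linked with probability at most $h^2$. By symmetry, linked pairs contribute at most $J$. So $J^2\le\E\varphi^2\le J+o(1)$, and $J\le1+o(1)$.

On the other hand, $h=H(x)$ for the function $H=1-\one_N-T\one_N$ on $Q_n$. Its uniform means satisfy $\E H\to1-2\alpha$ and
\[
\E H^2=1-3\alpha(C)+\gamma(C)\to\tfrac12-\alpha.
\]
For $H>0$, the inequality $(1-2H)^2(1+3H)\ge0$ says that $(1-H)/H\ge8H-12H^2$. Using the distribution of $x$, we get
\begin{align*}
\alpha(C)J&=\E\Big(\one_{H\ge\tau}\frac{1-H}H\Big)\ge8\E H-12\E H^2-8\tau\\
&=2(1-2\alpha)-8\tau+o(1).
\end{align*}
Letting $\tau\to0$ gives $2(1-2\alpha)\le\alpha$, that is, $\alpha\ge2/5$.
\end{proof}

\section{Application to memory}
We compare codes with $n$ positions and $2^{n-r}$ words, where $r\to\infty$ and $n/2^r\to\alpha$.

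\begin{corollary}\label{cor_memory}
\textbf{(i)} If $5/16<\alpha<1/2$, the minimum of $\mu$ over linear codes tends to $2\alpha$, and $\mu^*(\alpha)<2\alpha$.

\textbf{(ii)} If $1/4\le\alpha<5/18$, every $[n,n-r]$ shortening of the Panchenko code or of the extended Hamming code has $\mu\ge\frac{208}{125}\alpha-o(1)$, and $\mu^*(\alpha)<\frac{208}{125}\alpha$.
\end{corollary}
\begin{proof}
The three examples and Lemma~\ref{lem_convex} give
\begin{align}
\Gamma(\alpha)&\le\tfrac{11}7\alpha-\tfrac{23}{70},&&\tfrac5{16}\le\alpha\le\tfrac25,\label{eq_c1}\\
\Gamma(\alpha)&\le\tfrac{221}{225}\alpha-\tfrac{13}{90},&&\tfrac{10}{41}\le\alpha\le\tfrac5{16}.\label{eq_c2}
\end{align}

If a code has only even distances, then $T\one_N$ is supported on half of the cube, so $\gamma(C)\ge2\alpha(C)^2$. By Theorem~\ref{th_DT}, this applies to all linear codes in (i). A random shortening of the extended Hamming code has on average $\mu=(n-3)/(2^{r-1}-3)$, so the linear minimum tends to $2\alpha$. The right side of \eqref{eq_c1} is always less than $2\alpha^2$, and so is $2\alpha-1/2$ for $\alpha<1/2$. This proves (i).

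For a linear code with parity check columns $h_1,\dots,h_n$, formula \eqref{eq_gamma} and the orthogonality of the characters of $\F_2^r$ give
\[
\gamma(C)=\alpha(C)^2\sum_\chi\Big(\frac1n\sum_i\chi(h_i)\Big)^4.
\]
Four rows of a parity check matrix of $\Pi_r$ project its columns onto the five vectors of the second example. Keep only the 16 characters of these rows. Their contribution to the sum is a convex symmetric function of the frequencies of the five vectors. It is therefore at least its value $16\cdot65/5^4=208/125$ at equal frequencies. Finally, $\frac{208}{125}\alpha^2$ exceeds the right side of \eqref{eq_c2} by $\frac{208}{125}(\frac5{18}-\alpha)(\frac5{16}-\alpha)>0$.
\end{proof}

Table~\ref{tab1} lists some values. Its first row covers the usual memory format with $2^{r-2}$ data bits, where $n=2^{r-2}+r$.

\begin{table}[htbp]
\caption{Limiting probability of miscorrecting a triple error}
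\label{tab1}
\centering
\begin{tabular}{|c|c|c|c|}\hline
$\alpha$&Hamming&Panchenko&best code, $\mu^*(\alpha)$\\\hline
$1/4$&$1/2$&$\ge0.416$&between $0.333$ and $0.405$\\
$1/3$&$2/3$&--&between $0.500$ and $0.586$\\
$3/8$&$3/4$&--&between $0.666$ and $0.696$\\\hline
$2/5$&$4/5$&--&$3/4$\\
$9/20$&$9/10$&--&$8/9$\\\hline
\end{tabular}
\end{table}

The same comparison holds for undetected errors on a binary symmetric channel with crossover probability $p=o(1/n)$. Since $w!A_w\le n^{w-1}$, we have
\[
\sum_{w\ge4}A_wp^w(1-p)^{n-w}=\big(\mu(C)+o(1)\big)\frac{n^3p^4}{24}.
\]
For $2/5\le\alpha<1/2$, the minimum of this probability over all codes with distance at least 4 is thus asymptotic to $(2-\frac1{2\alpha})n^3p^4/24$.

The value of $\mu^*(\alpha)$ for $\alpha<2/5$ remains open. In particular, we do not know whether the unshortened Panchenko code is asymptotically optimal among all codes of density $5/16$. It would also be useful to obtain part of the gain at moderate lengths and with a simple encoder.

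\begin{thebibliography}{10}
\bibitem{Pan} V. I. Panchenko, ``On optimization of linear code with distance 4,'' in \emph{Proc. 8th All-Union Conf. on Coding Theory and Communications}, Kuibyshev, 1981 (in Russian).
\bibitem{DT91} A. A. Davydov and L. M. Tombak, ``An alternative to the Hamming code in the class of SEC-DED codes in semiconductor memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 3, pp. 897--902, 1991.
\bibitem{XC} H. Xu and C.-S. Cheng, ``A complementary design theory for doubling,'' \emph{Ann. Statist.}, vol. 36, no. 1, pp. 445--457, 2008.
\bibitem{AD} V. B. Afanassiev and A. A. Davydov, ``Weight spectrum of quasi-perfect binary codes with distance 4,'' arXiv preprint, March 2017.
\bibitem{DT89} A. A. Davydov and L. M. Tombak, ``Quasi-perfect linear binary codes with distance 4 and complete caps in projective geometry,'' \emph{Probl. Inf. Transm.}, vol. 25, no. 4, pp. 265--275, 1989.
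\bibitem{KP} G. A. Kabatianskii and V. I. Panchenko, ``Unit sphere packings and coverings of the Hamming space,'' \emph{Probl. Inf. Transm.}, vol. 24, no. 4, pp. 261--272, 1988.
\bibitem{KrP} D. S. Krotov and V. N. Potapov, ``On multifold packings of radius-1 balls in Hamming graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 6, 2021.
\bibitem{Ph} K. T. Phelps, ``A general product construction for error correcting codes,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 5, no. 2, pp. 224--228, 1984.
\bibitem{CR} S. D. Constantin and T. R. N. Rao, ``On the theory of binary asymmetric error correcting codes,'' \emph{Inform. Control}, vol. 40, no. 1, pp. 20--36, 1979.
\bibitem{GG} R. E. Greenwood and A. M. Gleason, ``Combinatorial relations and chromatic graphs,'' \emph{Canad. J. Math.}, vol. 7, pp. 1--7, 1955.
\end{thebibliography}
\end{document}
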